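# EXACT ITERATED LOGARITHM LAWS FOR PREDICTIVE MEASURES: ARBITRARY PRIORS ON REGULAR PARAMETRIC FAMILIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mu_n$ and $a_n$ be the empirical and predictive measures of an exchangeable sequence, and let $\|\cdot\|$ be the sup-norm over a countably determined VC-class. Berti, Pratelli and Rigo bounded
$$L=\limsup_n\sqrt{\frac{n}{2\log\log n}}\;\|\mu_n-a_n\|$$
by the constant of the i.i.d. case. We compute $L$ for every prior, singular or not, on a regular finite-dimensional family, and hence for every exchangeable sequence with finitely many states. The formula counts the scales at which the prior has a hole next to the parameter. For an arbitrary prior on a general space we give a refined upper bound and a lower bound, which together determine $L$ for tail-free priors charging all cells. For indicators, every value between $0$ and the known bound occurs under an explicit non-atomic prior.

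*Mathematics Subject Classification.* 60G09, 60F15, 60G57, 62F15.

*Key words and phrases.* Empirical measure – Exchangeability – Law of the iterated logarithm – Predictive measure – Singular prior.

## 1. Introduction

Our data are an exchangeable sequence $X=(X_n:n\ge1)$, whose state space $S$ is a Borel set in a Polish space. We write $\mathcal B$ for the Borel $\sigma$-field of $S$ and put
$$\mathcal G_n=\sigma(X_1,\dots,X_n),\qquad \mu_n=\frac1n\sum_{i=1}^n\delta_{X_i},\qquad a_n(\cdot)=P(X_{n+1}\in\cdot\mid\mathcal G_n).$$
By de Finetti's theorem, $X$ is conditionally i.i.d. given a random probability measure $\mu$. The law $\pi$ of $\mu$ is the prior. Fix a countably determined VC-class $\mathcal D\subset\mathcal B$, let $\|\cdot\|$ be the sup-norm over $\mathcal D$, and define, for $n\ge3$,
$$\epsilon_n=\sqrt{\frac{2\log\log n}{n}},\qquad L=\limsup_n\frac{\|\mu_n-a_n\|}{\epsilon_n}.$$

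Berti, Pratelli and Rigo [2, Theorem 2 and Corollary 3] proved that
$$L\le\sup_{B\in\mathcal D}\sqrt{\mu(B)(1-\mu(B))}\quad\text{a.s.}\tag{1}$$
They also pointed out that (1) is not sharp: it is an equality for i.i.d. data, whereas $L=0$ for Dirichlet priors. Upper bounds of the same type, for other distances, are in [5] and [6]. These bounds depend on $\mu$ only, so they cannot register the shape of the prior near $\mu$. To our knowledge, no formula for $L$ under general priors is available, even for $S=\{0,1\}$.

Our main result (Theorem 4) replaces (1) by an equality when the prior is carried by a regular parametric family $\{\nu_\theta:\theta\in\Theta\subset\mathbb R^d\}$ with score $\dot l_\theta$. Nothing else is asked of the prior. Almost surely, if $\mu=\nu_\theta$, then
$$L=\sup\Big\{|\nu_\theta(wI_B)|:\ B\in\mathcal D,\ \ \nu_\theta(w)=0,\ \ \nu_\theta(w^2)\le\beta\big(\theta,\nu_\theta(w\dot l_\theta)\big)\Big\}.$$
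The exponent $\beta(\theta,u)\in[0,1]$ is defined in Section 3 directly from the prior and the Fisher information. It measures how often, as one zooms in on $\theta$, the prior has a hole in direction $u$. Replacing $\beta$ by $1$ gives the right side of (1). The theorem covers all exchangeable sequences with $S$ finite.

For a general $S$ and any prior, each finite partition of $S$ yields an upper and a lower bound for $L$ (Theorem 6). The trivial partition gives back (1). For tail-free priors charging all cells, the two bounds have a common limit (Corollary 7). We do not claim this for every prior. A related argument gives $L=0$ for Dirichlet process location mixtures of normals with fixed variance and non-atomic base measure (Example 8).

Finally, let $S=\{0,1\}$, $\mathcal D=\{\{1\}\}$ and $\theta=\mu\{1\}$. Then $L=0$ under each absolutely continuous prior, while (1) is an equality under the Cantor prior. If the binary digits of $\theta$ are i.i.d. with mean $p\in(1/2,1)$, then
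$$L=\sqrt{\theta(1-\theta)\Big(1-\frac{\log p}{\log(1-p)}\Big)}\quad\text{a.s.}$$
These three facts form Theorem 9.

## 2. Motivations

**2.1. The cost of predicting with frequencies.** When $a_n$ is hard to compute, one may use $\mu_n$ instead. Inequality (1) limits the resulting error, but does not say whether errors of order $\epsilon_n$ really occur. They do if and only if $L>0$. As in [2] and [5], our statements hold under $P$, that is, for almost every parameter with respect to the prior.

**2.2. Empirical processes with estimated parameters.** In a parametric model, $\sqrt n(\mu_n-a_n)$ is a Bayesian counterpart of the estimated empirical process of Durbin [8], whose almost sure behavior is studied in [4]. For smooth priors, one therefore expects Durbin's variance to govern $L$. Corollary 5 confirms this for all absolutely continuous priors. The main novelty lies outside that case.

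**2.3. Singular priors.** A statement about all exchangeable sequences has to deal with singular priors. In a Gaussian model, Wu and Verdú [15] showed that such priors change the first-order behavior of the mean square error of the posterior mean, and related this to the information dimension. Almost sure fluctuations respond to a different feature, namely the depth and frequency of the holes in the prior.

## 3. Assumptions

For each probability $\nu$ on $\mathcal B$, let $P_\nu$ be the law of an i.i.d. sequence with marginal $\nu$. Write $\nu(h)=\int h\,d\nu$ and $L_0^2(\nu)=\{h\in L^2(\nu):\nu(h)=0\}$. Put
$$Z_n=(\mu_n-\mu)/\epsilon_n,$$
and note that $(\mu_n-a_n)(B)=\epsilon_nE\{Z_n(B)\mid\mathcal G_n\}$ a.s.

That $\mathcal D$ is a VC-class means that, for some $k$, it shatters no set of $k$ points. That it is countably determined means that some countable subclass defines the same distance between probability measures. We may therefore take $\mathcal D$ countable. Three known facts will be used.

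- **(F1)** The variable $M=\sup_n\|Z_n\|$ satisfies $E(M^2)<\infty$, and $\limsup_n\|Z_n\|\le1/2$ a.s. See the proofs of Theorem 2-(iv) and Corollary 3 in [2], which give a Gaussian tail for $M$.
- **(F2)** For each $\nu$, the sequence $(Z_n)$ is $P_\nu$-a.s. relatively compact for the sup-norm over $\mathcal D$ [11]. Also, $\{I_B:B\in\mathcal D\}$ is totally bounded in $L^2(\nu)$ [13, Section 2.6].
- **(F3)** A random walk $(S_n)$ in $\mathbb R^k$, whose steps have mean $0$ and identity covariance, can be coupled with a standard Brownian motion $W$ so that $S_n-W_n=o(n\epsilon_n)$ a.s. [12].

Let $\Theta\subset\mathbb R^d$ be open, where $d\ge0$. A family $\{\nu_\theta:\theta\in\Theta\}$ of distinct probabilities is *regular* if it has densities $f_\theta>0$ with respect to a $\sigma$-finite measure, $l_\theta(x)=\log f_\theta(x)$ is $C^2$ in $\theta$ for every $x$, and, for each $\theta$:

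- $\nu_\theta(\dot l_\theta)=0$, and $J_\theta:=\nu_\theta(\dot l_\theta\dot l_\theta^{\,T})=-\nu_\theta(\ddot l_\theta)$ is finite and positive definite;
- $\sup_{|t|\le\delta}|\ddot l_{\theta+t}|$ is $\nu_\theta$-integrable for some $\delta>0$.

Minimal exponential families with an open parameter set are regular. If $S$ is finite, the probabilities on $S$ split into finitely many regular families, namely the open faces of the simplex.

For $A\subset\{3,4,\dots\}$, define
$$b(A)=\inf\Big\{s>0:\ \sum_{k:\ A\cap[2^k,2^{k+1})\ne\emptyset}k^{-s}<\infty\Big\}\in[0,1].$$
The value is unchanged if one uses blocks $[t_k,t_{k+1})$ such that $t_{k+1}/t_k$ has a limit in $(1,\infty)$. Indeed, $\log t_k\asymp k$, and a block of either kind meets boundedly many blocks of the other kind.

Let $\rho$ be a finite measure on the parameter set of a regular family. Given $\theta$, let $\rho_n$ be the image of $\rho$ under $\xi\mapsto(\xi-\theta)/\epsilon_n$, and put
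$$\psi_u(x)=2u\cdot x-x\cdot J_\theta x\qquad(u,x\in\mathbb R^d).$$
For $\eta>0$, let $A(\theta,u,\eta)$ be the set of those $n\ge3$ such that
$$\int_{|x|\le1/\eta}(\log n)^{\psi_u(x)}\,\rho_n(dx)\ \le\ (\log n)^{\eta}\,\rho_n\{|x|\le\eta\}.\tag{2}$$
For $u\neq0$, the set $\{\psi_u>0\}$ is an ellipsoid with $0$ on its boundary. Thus (2) requires the rescaled prior to be light on this ellipsoid, by suitable powers of $\log n$.

The sets $A(\theta,u,\eta)$ increase with $\eta$. Since $|\psi_u(x)-\psi_v(x)|\le2|u-v||x|$, we also have
$$A(\theta,u,\eta)\subset A(\theta,v,2\eta)\quad\text{whenever }|u-v|\le\eta^2.\tag{3}$$
Define
$$\beta(\theta,u)=\inf_{\eta>0}b\big(A(\theta,u,\eta)\big).$$
Call $w\in L^2_0(\nu_\theta)$ *admissible* if $\nu_\theta(w^2)\le\beta\big(\theta,\nu_\theta(w\dot l_\theta)\big)$, and let
$$\Lambda_\rho(\theta)=\sup\{|\nu_\theta(wI_B)|:\ B\in\mathcal D,\ w\text{ admissible}\}.$$

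This supremum reduces to a finite-dimensional one. Put
$$g_B=\nu_\theta(I_B\dot l_\theta),\qquad\tau_\theta(B)^2=\nu_\theta(B)(1-\nu_\theta(B))-g_B\cdot J_\theta^{-1}g_B.$$
Thus $\tau_\theta(B)$ is the distance in $L^2(\nu_\theta)$ from $I_B$ to the span of the constants and the scores. Splitting $w$ into its projection on the scores and an orthogonal part gives
$$\Lambda_\rho(\theta)=\sup_{B\in\mathcal D}\ \sup_{u:\ u\cdot J_\theta^{-1}u\le\beta(\theta,u)}\Big\{|u\cdot J_\theta^{-1}g_B|+\tau_\theta(B)\sqrt{\beta(\theta,u)-u\cdot J_\theta^{-1}u}\Big\}.\tag{4}$$
In particular, $\Lambda_\rho(\theta)$ is universally measurable. This remains true jointly in any further parameter on which $\rho$ and the family depend measurably.

## 4. Results

We first collect some tools, then treat regular families, general priors and indicators, in this order.

### 4.1. Three general lemmas

The first lemma is a form of the martingale theorem of Blackwell and Dubins [3]. Its use for comparing $\mu_n$ with $a_n$ comes from [2] and [5].

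**Lemma 1.** *If $(\mathcal F_n)$ is a filtration and $E(\sup_n|Y_n|)<\infty$, then*
$$\limsup_nE(Y_n\mid\mathcal F_n)\le E(\limsup_nY_n\mid\mathcal F_\infty)\quad\text{a.s.}$$

*Proof.* For $n\ge k$, bound $Y_n$ by $\sup_{j\ge k}Y_j$. Let $n\to\infty$ and then $k\to\infty$. ∎

For a filtration $\mathcal F$, put $L(\mathcal F)=\limsup_n\sup_{B\in\mathcal D}|E\{Z_n(B)\mid\mathcal F_n\}|$. Thus $L=L(\mathcal G)$. Part (ii) below is in the spirit of the change of measure results of [1].

**Lemma 2.** *(i) If $\mathcal F_n\subset\mathcal F_n'$ for all $n$, then $L(\mathcal F)\le E\{L(\mathcal F')\mid\mathcal F_\infty\}$ a.s.*

*(ii) Let $P^*$ and $a_n^*$ correspond to a prior having a bounded density with respect to $\pi$. Then $\|a_n-a_n^*\|=o(\epsilon_n)$, $P^*$-a.s.*

*Proof.* (i) Apply the tower property and Lemma 1 to $Y_n=\sup_B|E\{Z_n(B)\mid\mathcal F'_n\}|$. These variables are dominated by $\sup_nE(M\mid\mathcal F_n')$, which is integrable by (F1) and Doob's inequality.

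(ii) Let $g$ be the density evaluated at $\mu$, and let $g_n=E(g\mid\mathcal G_n)$. Bayes' rule gives
$$g_n\,(a_n-a_n^*)(B)=\epsilon_nE\{(g-g_n)Z_n(B)\mid\mathcal G_n\}.$$
Hence $g_n\|a_n-a_n^*\|/\epsilon_n\le E\{|g-g_n|M\mid\mathcal G_n\}$, which tends to $0$ by Lemma 1. Finally, $g_n\to g>0$, $P^*$-a.s. ∎

The third lemma belongs to the theory of the iterated logarithm along subsequences; see Weber [14]. We prove the version needed here.

**Lemma 3.** *Fix $\nu$ and an infinite set $A$ of integers.*

*(i) If $h\in L^2(\nu)$, then $\limsup_{n\in A}|Z_n(h)|\le\sqrt{b(A)\,\mathrm{Var}_\nu(h)}$, $P_\nu$-a.s.*

*(ii) If $h_1,\dots,h_k\in L^2(\nu)$, $w\in L^2_0(\nu)$ and $\nu(w^2)<b(A)$, then*
$$\liminf_{n\in A}\ \max_j|Z_n(h_j)-\nu(wh_j)|=0,\quad P_\nu\text{-a.s.}$$

*Proof.* After centering and orthonormalizing the functions, (F3) allows us to replace $Z_n$ by $W_n/(n\epsilon_n)$.

(i) Let $\gamma>1$ and $c^2>\gamma\,b(A)$. Then
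$$P\Big(\max_{t\le\gamma^{i+1}}|W_t|>c\sqrt{2\gamma^i\log i}\Big)\le2\,i^{-c^2/\gamma}.$$
This is summable over those $i$ for which $[\gamma^i,\gamma^{i+1})$ meets $A$. Apply the Borel–Cantelli lemma and let $\gamma\downarrow1$.

(ii) It suffices to show that each $z$ with $|z|^2<b(A)$ is a cluster point along $A$. Take $\gamma$ so large that $s:=|z|^2/(1-1/\gamma)<b(A)$. Pick a point of $A$ in each block $[\gamma^i,\gamma^{i+1})$ meeting $A$. Keeping either the even or the odd values of $i$, we obtain $n_j\in A$ with
$$n_{j-1}/n_j\le1/\gamma,\qquad\sum_j(\log n_j)^{-s}=\infty.$$
The vectors $D_j=(W_{n_j}-W_{n_{j-1}})/(n_j\epsilon_{n_j})$ are independent. For $\delta>0$, a Gaussian shift and the symmetry of the ball give
$$P(|D_j-z|\le\delta)\ge(\log n_j)^{-s}P(|D_j|\le\delta),$$
and the last probability tends to $1$. So $|D_j-z|\le\delta$ infinitely often, a.s. By the usual law of the iterated logarithm, $\limsup_j|W_{n_{j-1}}|/(n_j\epsilon_{n_j})\le\gamma^{-1/2}$ a.s. Let $\delta\to0$ and $\gamma\to\infty$. ∎

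### 4.2. Priors on a regular family

**Theorem 4.** *Let $X$ be exchangeable, $\mathcal D$ a countably determined VC-class, and $\{\nu_\theta:\theta\in\Theta\}$ a regular family. Define*
$$\rho(F)=P(\mu=\nu_\theta\text{ for some }\theta\in F)$$
*for Borel $F\subset\Theta$. Then, for $\rho$-almost every $\theta$,*
$$\limsup_n\frac{\|\mu_n-a_n\|}{\epsilon_n}=\Lambda_\rho(\theta),\quad P_{\nu_\theta}\text{-a.s.}$$

*Proof.* Condition (2) is unaffected by normalizing $\rho$. By Lemma 2-(ii), we may therefore assume $\rho(\Theta)=1$. The map $\theta\mapsto\nu_\theta$ is a Borel injection, so $\mu=\nu_\vartheta$ for a $\mathcal G_\infty$-measurable $\vartheta$. The posterior and predictive measures are
$$\Pi_n(d\xi)\propto\prod_{i\le n}f_\xi(X_i)\,\rho(d\xi),\qquad a_n=\int\nu_\xi\,\Pi_n(d\xi).$$
A statement which holds $P$-a.s. holds $P_{\nu_\theta}$-a.s. for $\rho$-almost all $\theta$. We use this for countably many statements. Fix a non-exceptional $\theta$ in the support of $\rho$, and write $\nu,\dot l,J$ for $\nu_\theta,\dot l_\theta,J_\theta$.

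*Step 1: local expansions.* Let $R_n(t)=\prod_{i\le n}(f_{\theta+t}/f_\theta)(X_i)$. Almost surely, as $n\to\infty$ and $t\to0$,
$$\log R_n(t)=n\epsilon_n\,t\cdot Z_n(\dot l)-\frac n2\,t\cdot Jt+o(n|t|^2).\tag{5}$$
This follows from Taylor's formula and the strong law. Indeed, $\mu_n(\ddot l_\theta)\to-J$, and the $\nu$-integral of $\sup_{|t|\le\delta}|\ddot l_{\theta+t}-\ddot l_\theta|$ vanishes as $\delta\to0$.

Next, put $y_t=\sqrt{f_{\theta+t}/f_\theta}-1$. Then
$$\nu(y_t^2)=-2\nu(y_t)\le\nu(l_\theta-l_{\theta+t})=O(|t|^2).$$
So $(2y_t-t\cdot\dot l)/|t|$ is bounded in $L^2(\nu)$. It tends to $0$ pointwise, and hence in $L^1(\nu)$. Since $f_{\theta+t}/f_\theta-1=2y_t+y_t^2$, we get
$$\sup_{C\in\mathcal B}\big|\nu_{\theta+t}(C)-\nu(C)-t\cdot\nu(I_C\dot l)\big|=o(|t|).\tag{6}$$

*Step 2: concentration of the posterior.* Lemma 1 and (F1) give $E\{(\|Z_n\|-1)^+\mid\mathcal G_n\}\to0$. Thus, a.s. and uniformly over Borel $F\subset\Theta$,
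$$\int_F\|\mu_n-\nu_\xi\|\,\Pi_n(d\xi)\le\epsilon_n\{\Pi_n(F)+o(1)\}.\tag{7}$$

Fix a countable field generating $\mathcal B$, not depending on $\theta$. For each $C$ in this field, $|Z_n(C)|\le1$ eventually a.s. Lemma 1 then yields
$$\Pi_n\{\xi:|\nu_\xi(C)-\mu_n(C)|>\epsilon_n\}\to0.$$
Since $J$ is nonsingular, the field contains $C_1,\dots,C_d$ such that the vectors $\nu(I_{C_j}\dot l)$ span $\mathbb R^d$. By (6), there is a constant $K$ such that $|\xi-\theta|\le K\max_j|\nu_\xi(C_j)-\nu(C_j)|$ for $\xi$ near $\theta$. Also, $\Pi_n(O)\to I_O(\vartheta)$ for every rational ball $O$; this is Doob's argument [7]. It follows that, with $r=2K$ depending only on $\theta$,
$$\Pi_n\{\xi:|\xi-\theta|>r\epsilon_n\}\to0\quad\text{a.s.}\tag{8}$$

*Step 3: $L\le\Lambda_\rho(\theta)$.* Let $\eta_n=(\log\log n)^{-1/2}$, and consider the $\mathcal G_n$-measurable random set
$$T_n=\Big\{\xi:\ \Pi_n\{\xi':|\xi'-\xi|\le\eta_n\epsilon_n\}\ge(\log n)^{-\eta_n}\Big\}.$$
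Cover the ball $\{|\xi-\theta|\le r\epsilon_n\}$ by $O(\eta_n^{-d})$ cubes of diameter at most $\eta_n\epsilon_n$. A cube which meets $T_n^c$ has posterior mass less than $(\log n)^{-\eta_n}=e^{-1/\eta_n}$. With (8), this gives $\Pi_n(T_n^c)\to0$. By (7),
$$\|\mu_n-a_n\|/\epsilon_n\le E\{\|Z_n\|\,I_{T_n}(\vartheta)\mid\mathcal G_n\}+o(1).$$
Lemma 1 now shows that
$$L\le L':=\limsup_n\|Z_n\|\,I_{T_n}(\theta)\quad\text{a.s.}$$

Let $\mathcal V$ be the rational span of the coordinates of $\dot l$ and the $I_B$, $B\in\mathcal D$. Fix a sample path satisfying (5) and (F2). Require also that it satisfies Lemma 3-(i) for every $h\in\mathcal V$, along the set of all integers and along every infinite $A(\theta,v,\eta)$ with $v$ and $\eta$ rational.

Suppose $L'>0$. Choose a subsequence along which $\theta\in T_n$, $\|Z_n\|\to L'$, $Z_n$ converges uniformly on $\mathcal D$, and $Z_n(\dot l)$ converges to some $u$. For $h\in\mathcal V$, the limit $\phi(h)$ of $Z_n(h)$ satisfies $\phi(h)^2\le\mathrm{Var}_\nu(h)$. Hence $\phi(h)=\nu(wh)$ for a unique $w$ in the closed span of $\{h-\nu(h):h\in\mathcal V\}$. In particular,
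$$\nu(w\dot l)=u,\qquad\sup_B|\nu(wI_B)|=L'.$$
It remains to show that $w$ is admissible.

Since $n\epsilon_n^2=2\log\log n$, (5) gives $R_n(\epsilon_nx)=(\log n)^{\psi_u(x)+o(1)}$ along the subsequence, uniformly for bounded $x$. Fix a rational $\eta>0$. Using $\theta\in T_n$ in the second inequality below,
$$\begin{aligned}\int_{|x|\le1/\eta}(\log n)^{\psi_u}\,d\rho_n&\le(\log n)^{o(1)}\int R_n(\epsilon_nx)\,\rho_n(dx)\\&\le(\log n)^{\eta_n+o(1)}\int_{|x|\le\eta_n}R_n(\epsilon_nx)\,\rho_n(dx)\\&\le(\log n)^{o(1)}\rho_n\{|x|\le\eta\}.\end{aligned}$$
So the subsequence eventually lies in $A(\theta,u,\eta)$. Take a rational $v$ with $|u-v|\le\eta^2$. By (3),
$$A(\theta,u,\eta)\subset A(\theta,v,2\eta)\subset A(\theta,u,4\eta).$$
Lemma 3-(i), along the middle set, gives $\phi(h)^2\le b(A(\theta,u,4\eta))\,\mathrm{Var}_\nu(h)$ for all $h\in\mathcal V$. Therefore $\nu(w^2)\le b(A(\theta,u,4\eta))$. Letting $\eta\to0$ shows that $w$ is admissible.

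*Step 4: $L\ge\Lambda_\rho(\theta)$.* Fix an admissible $w\ne0$, a set $B\in\mathcal D$, and $\lambda,\delta\in(0,1)$. Put $u=\nu(w\dot l)$. Let $\kappa>0$ be such that
$$(\lambda^{-2}-1)\,x\cdot Jx\ge\kappa\quad\text{whenever }|x|>\delta.$$
Choose $\eta>0$ so small that $\eta r\le1$ and
$$\eta+2|u|\eta+\lambda^{-2}|J|\eta^2<\kappa,\tag{9}$$
where $|J|$ is the operator norm.

Let $A=A(\theta,u,\eta)$ and $m=m(n)=\lceil n/\lambda^2\rceil$. Then
$$b(m(A))=b(A)\ge\nu(w^2)>\nu\big((\lambda w)^2\big).$$
By Lemma 3-(ii), there is a.s. a subsequence of $A$ along which
$$Z_m(\dot l)\to\lambda u,\qquad Z_m(B)\to\lambda\,\nu(wI_B).$$
Since $\epsilon_m\sim\lambda\epsilon_n$, (5) gives, along it and uniformly for bounded $x$,
$$R_m(\epsilon_nx)=(\log n)^{\psi_u(x)-(\lambda^{-2}-1)x\cdot Jx+o(1)}.$$
We bound the numerator in Bayes' formula by (2), and restrict the denominator to $\{|x|\le\eta\}$. This yields
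$$\Pi_m\{\delta\epsilon_n<|\xi-\theta|\le r\epsilon_n\}\le\frac{(\log n)^{-\kappa+\eta+o(1)}\,\rho_n\{|x|\le\eta\}}{(\log n)^{-2|u|\eta-\lambda^{-2}|J|\eta^2+o(1)}\,\rho_n\{|x|\le\eta\}},$$
which tends to $0$ by (9). Because of (8), $\Pi_m\{|\xi-\theta|>\delta\epsilon_n\}\to0$ along the subsequence.

By (6), (7) and the boundedness of $\|Z_m\|$, we obtain $\|a_m-\nu\|\le c\,\delta\epsilon_n+o(\epsilon_n)$, where $c$ depends only on $\theta$. Therefore
$$L\ge\lambda|\nu(wI_B)|-c\,\delta/\lambda\quad\text{a.s.}$$
Let $\delta\to0$ and $\lambda\to1$. Then take a sequence of pairs $(w,B)$ approaching $\Lambda_\rho(\theta)$. ∎

**Corollary 5.** *In Theorem 4, suppose $\rho$ is absolutely continuous with respect to Lebesgue measure. Then, for $\rho$-almost all $\theta$,*
$$L=\sup_{B\in\mathcal D}\tau_\theta(B),\quad P_{\nu_\theta}\text{-a.s.}$$

*Proof.* Let $\theta$ be a Lebesgue point at which the density is positive. Then the ratio of the $\rho_n$-masses of two fixed balls has a finite positive limit. Since $\psi_0\le0$, the set $A(\theta,0,\eta)$ contains all large $n$, and $\beta(\theta,0)=1$. If $u\ne0$, then $\psi_u$ is bounded below by a positive constant on some ball. Hence $A(\theta,u,\eta)$ is finite for small $\eta$, and $\beta(\theta,u)=0$. Now use (4). ∎

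We add two comments.

- The prior in Theorem 4 need not be concentrated on the family. Thus $L$ is determined whenever the prior is carried by countably many regular families, possibly of different dimensions. This includes every prior when $S$ is finite.
- Take $\nu_\theta=N(\theta,1)$, $\mathcal D=\{(-\infty,t]:t\in\mathbb R\}$ and any absolutely continuous prior. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Then $L^2=\sup_t\{\Phi(t)(1-\Phi(t))-\varphi(t)^2\}=\frac14-\frac1{2\pi}$, whereas (1) gives $L^2\le\frac14$.

### 4.3. General priors

Now $S$ and $\pi$ are arbitrary. Let $\mathcal Q$ be a finite Borel partition of $S$, and put
$$\mu^{\mathcal Q}=(\mu(Q):Q\in\mathcal Q),\qquad\zeta=(\mu(\cdot\mid Q):Q\in\mathcal Q),$$
with $\mu(\cdot\mid Q)=0$ if $\mu(Q)=0$. Given $\zeta$, let $Q_0,\dots,Q_d$ be the cells of positive mass. Then $\mu$ belongs to the regular family
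$$\nu_\theta=\sum_{j=0}^d\theta_j\,\mu(\cdot\mid Q_j),$$
where $\theta=(\theta_1,\dots,\theta_d)$ ranges over the open simplex and $\theta_0=1-\sum_{j\ge1}\theta_j$. Its score and information are the multinomial ones.

We evaluate $\Lambda_\rho$ for this family, at the parameter corresponding to $\mu$, with two choices of $\rho$:

- $\Lambda^+_{\mathcal Q}$ is obtained from the conditional law of $\mu^{\mathcal Q}$ given $\zeta$;
- $\Lambda^-_{\mathcal Q}$ is obtained from the unconditional law of $\mu^{\mathcal Q}$, restricted to the open face containing $\mu^{\mathcal Q}$.

Finally, let $\delta_{\mathcal Q}$ be the supremum, over $B\in\mathcal D$, of the $L^2(\mu)$-distance from $I_B$ to the $\sigma(\mathcal Q)$-measurable functions.

**Theorem 6.** *Let $X$ be exchangeable and $\mathcal D$ a countably determined VC-class. For each finite Borel partition $\mathcal Q$,*
$$\Lambda^-_{\mathcal Q}-4\,\delta_{\mathcal Q}\ \le\ L\ \le\ \Lambda^+_{\mathcal Q}\ \le\ \sup_{B\in\mathcal D}\sqrt{\mu(B)(1-\mu(B))}\quad\text{a.s.}$$

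*Proof.* The last inequality holds because $\beta\le1$. Let $\mathcal F_n'=\mathcal G_n\vee\sigma(\zeta)$. Theorem 4, applied conditionally on $\zeta$, gives $L(\mathcal F')=\Lambda^+_{\mathcal Q}$ a.s. This is a function of $\mu$, so Lemma 2-(i) yields $L\le\Lambda^+_{\mathcal Q}$.

For the lower bound, let $L_C$ denote the value of $L$ for the class $\{C\}$. If $C\in\sigma(\mathcal Q)$, let $L_C^{\mathcal Q}$ be the same quantity for the exchangeable sequence which records only the cell of each $X_n$. We claim that
$$L_C^{\mathcal Q}\le L_C\quad\text{a.s.}\tag{10}$$
Both sides are invariant under finite permutations of the data. By the Hewitt–Savage law, they are a.s. functions of $\mu$. Suppose $H=\{L_C<L_C^{\mathcal Q}\}$ has positive probability, and put $P^*=P(\cdot\mid H)$. Passing to $P^*$ multiplies the priors of both sequences by bounded densities. By Lemma 2-(ii), recomputing $L_C$ and $L_C^{\mathcal Q}$ under $P^*$ leaves them $P^*$-a.s. unchanged. But Lemma 2-(i), under $P^*$, gives $E^*(L_C^{\mathcal Q})\le E^*(L_C)$. This contradicts $P^*(H)=1$ and proves (10).

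Fix $B\in\mathcal D$, and let $C$ be the union of the cells with $\mu(B\mid Q)>1/2$. Since $\min(t,1-t)\le2t(1-t)$ on $[0,1]$, we have $\mu(B\Delta C)\le2\delta_{\mathcal Q}^2$. Inequality (1) holds simultaneously for the countably many sets $B\setminus C$ and $C\setminus B$ which can arise. Hence
$$L_C\le L_B+\sqrt{\mu(B\setminus C)}+\sqrt{\mu(C\setminus B)}\le L+2\delta_{\mathcal Q}.$$

Let $w$ be admissible in the definition of $\Lambda^-_{\mathcal Q}$, and let $\bar w$ be its conditional expectation under $\mu$ given $\sigma(\mathcal Q)$. The score is $\sigma(\mathcal Q)$-measurable and $\mu(\bar w^2)\le\mu(w^2)$. So $\bar w$ is admissible for the sequence of cells. Theorem 4 for that sequence gives $|\mu(wI_C)|=|\mu(\bar wI_C)|\le L_C^{\mathcal Q}$. By (10) and $\mu(w^2)\le1$,
$$|\mu(wI_B)|\le L_C^{\mathcal Q}+\sqrt{\mu(B\Delta C)}\le L+(2+\sqrt2)\,\delta_{\mathcal Q}.$$
Take the supremum over $w$ and $B$. ∎

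Let $(\mathcal Q_k)$ be a refining sequence of finite partitions generating $\mathcal B$. The prior is *tail-free* along $(\mathcal Q_k)$ if, for each $k$, the vector $\mu^{\mathcal Q_k}$ is independent of the corresponding $\zeta$; see [9] and [10]. No smoothness of the law of $\mu^{\mathcal Q_k}$ is involved.

**Corollary 7.** *In Theorem 6, suppose the prior is tail-free along $(\mathcal Q_k)$ and every cell has positive $\mu$-mass a.s. Then*
$$L=\lim_k\Lambda^-_{\mathcal Q_k}\quad\text{a.s.}$$

*Proof.* Independence gives $\Lambda^+_{\mathcal Q_k}=\Lambda^-_{\mathcal Q_k}$ a.s. The projections on the $\sigma(\mathcal Q_k)$-measurable functions converge to the identity on $L^2(\mu)$, uniformly on totally bounded sets. By (F2), $\delta_{\mathcal Q_k}\to0$. ∎

It may be better to condition on something other than $\zeta$.

**Example 8.** Let
$$\mu=\sum_jp_jK_j,\qquad p_j=V_j\prod_{i<j}(1-V_i),\qquad\sum_jp_j=1\ \text{ a.s.}$$
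Here the $V_j$ are independent and absolutely continuous on $(0,1)$, and $(K_j)$ is a sequence of random probabilities independent of $(V_j)$. Given all these variables, $X$ is i.i.d. with law $\mu$. We show that *$L=0$ a.s. whenever the densities $dK_j/d\mu$ a.s. span a dense subspace of $L^2(\mu)$.*

Condition on $(K_j)$ and $(V_j:j>d)$. Then
$$\mu=\sum_{j\le d}p_jK_j+\Big(1-\sum_{j\le d}p_j\Big)K^*$$
for a known probability $K^*$, and $(p_1,\dots,p_d)$ is absolutely continuous on the open simplex. Redundant coordinates can be removed by a linear surjection, which preserves absolute continuity. The resulting family has densities that are affine in the parameter and locally bounded away from $0$ and $\infty$, with respect to $K_1+\dots+K_d+K^*$. Hence it is regular.

The scores span the functions $d(K_j-K^*)/d\mu$, and this span contains $dK_j/d\mu-1$ for $j\le d$. Let $H_d$ be the span of $1$ and the $dK_j/d\mu$, $j\le d$. Corollary 5 and Lemma 2-(i) give
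$$E(L)\le E\Big\{\sup_{B\in\mathcal D}\mathrm{dist}_{L^2(\mu)}(I_B,H_d)\Big\}.$$
The right side tends to $0$ as $d\to\infty$, by (F2) and bounded convergence.

The density condition is obvious if the $K_j$ are point masses. It also holds if $K_j=N(Y_j,v)$, with $v>0$ fixed and the $Y_j$ i.i.d. and non-atomic. Indeed, suppose $h\in L^2(\mu)$ is orthogonal to all the $dK_j/d\mu$. Since $h\in L^2(K_1)$, the function $y\mapsto\int h\,dN(y,v)$ is real analytic. It vanishes at the $Y_j$, which a.s. have a finite accumulation point. So it vanishes identically, and $h=0$ by uniqueness of Laplace transforms. Beta distributed $V_j$ yield, in particular, Dirichlet process location mixtures of normals.

### 4.4. Binary sequences

Here $S=\{0,1\}$, $\mathcal D=\{\{1\}\}$, and $\rho$ is the law of $\theta=\mu\{1\}$. Inequality (1) reads $L^2\le\theta(1-\theta)$.

**Theorem 9.** *Almost surely:*

*(i) $L=0$ if $\rho$ is absolutely continuous;*

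*(ii) $L^2=\theta(1-\theta)\big(1-\frac{\log p}{\log q}\big)$ if the binary digits of $\theta$ are i.i.d. with mean $p\in(1/2,1)$, where $q=1-p$;*

*(iii) $L^2=\theta(1-\theta)$ if $\rho$ is the middle-thirds Cantor distribution.*

*Proof.* For the Bernoulli family, $J_\theta^{-1}=\theta(1-\theta)$, $g_{\{1\}}=1$ and $\tau_\theta=0$. So (i) follows from Corollary 5. For $u\in\mathbb R$, put $v=u^2/J_\theta=\max_x\psi_u(x)$. Formula (4) becomes
$$L^2=\theta(1-\theta)\,\sup\{u^2/J_\theta:\ u^2/J_\theta\le\beta(\theta,u)\}.\tag{11}$$

(ii) Put $\alpha=\log(1/p)/\log(p/q)$. We prove that, for almost all $\theta$ and every $u\ne0$,
$$\beta(\theta,u)\le(1-\alpha v)^+,\quad\text{with equality if }u>0.\tag{12}$$
The supremum in (11) is then $1/(1+\alpha)=1-\log p/\log q$.

Let $D_k$ be the dyadic interval of length $2^{-k}$ containing $\theta$. Let $m_k$ be the length of the final run of equal digits among the first $k$ digits of $\theta$. Comparing binary expansions gives two facts, valid for large $k$:

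- the masses of $D_k$ and its two neighbors differ by a factor at most $(p/q)^{m_k}$;
- if the run consists of ones, the right neighbor has mass $(q/p)^{m_k-1}\rho(D_k)$.

For $a>0$, let $U_a=\{k:m_k\ge a\log k\}$, and let $U_a^1\subset U_a$ consist of those $k$ whose run is made of ones. Almost surely, for all rational $a>0$ and for both $U=U_a$ and $U=U_a^1$,
$$\inf\Big\{s>0:\sum_{k\in U}k^{-s}<\infty\Big\}=\big(1-a\log(1/p)\big)^+.\tag{13}$$
Indeed, $P(k\in U)\asymp k^{-a\log(1/p)}$, and taking expectations proves "$\le$". For "$\ge$", use $k_i=\lfloor i(\log i)^2\rfloor$. For large $i$ the events $\{k_i\in U\}$ involve disjoint digits, and so are independent. If $s+a\log(1/p)<1$, the series $\sum_ik_i^{-s}I_U(k_i)$ has bounded terms and infinite mean. Hence it diverges a.s.

*Upper bound in (12).* For small $\eta\in(0,v/2)$, there is a nondegenerate interval $F\subset[-1/\eta,1/\eta]$ on which $\psi_u\ge v-\eta$. If $n\in A(\theta,u,\eta)$, then
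$$\rho_n(F)\le(\log n)^{2\eta-v}\rho_n[-\eta,\eta].$$
Let $k$ be the largest integer with $2^{-k}\ge\epsilon_n/\eta$, so that $k\asymp\log n$. The window $\theta+\epsilon_n[-1/\eta,1/\eta]$ lies in the union of $D_k$ and its two neighbors. Moreover, $\theta+\epsilon_nF$ contains a dyadic interval of length $2^{-k-j}$, with $j$ not depending on $n$. Therefore
$$\rho_n(F)\ge\tfrac13\,q^j(q/p)^{m_k}\rho_n[-\eta,\eta].$$
It follows that $k\in U_a$ for large $n$, whenever $a<(v-2\eta)/\log(p/q)$. The integers $n$ sharing a value of $k$ form blocks whose endpoint ratios tend to $4$. By (13), $b(A(\theta,u,\eta))\le(1-\alpha(v-2\eta))^+$. Let $\eta\to0$.

*Lower bound in (12).* Fix $u>0$, $\eta\in(0,1)$, and a rational $a>v/\log(p/q)$. Choose $\eta'\in(0,\eta)$ with $2u\eta'<\eta$. For large $k$, let $n=n(k)$ be the largest integer with $\eta'\epsilon_n\ge2^{-k}$. Then $\rho_n[-\eta,\eta]\ge\rho(D_k)$.

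Take $j$, not depending on $k$, such that $2^{j-k}\ge2^{-k}+\epsilon_n/\eta$. For large $k\in U_a^1$, the intervals $D_k$ and $D_{k-j}$ have the same right endpoint. So the window lies in $D_{k-j}\cup D'$, where $D'$ is the right neighbor of $D_{k-j}$. Moreover,
$$\rho(D_{k-j})=p^{-j}\rho(D_k),\qquad\rho(D')\le(q/p)^{a\log k-j-1}\rho(D_{k-j}).$$
In the rescaled variable, $x\le\eta'$ on $D_{k-j}$, so that $\psi_u\le2u\eta'$ there. On $D'$ we use $\psi_u\le v$. The left side of (2) is thus at most a constant times
$$\rho(D_k)\big\{(\log n)^{2u\eta'}+(\log n)^{v}k^{-a\log(p/q)}\big\}=o\big((\log n)^\eta\rho(D_k)\big).$$
Hence $n(k)\in A(\theta,u,\eta)$ for all large $k\in U_a^1$. Since $n(k+1)/n(k)\to4$, (13) gives $\beta(\theta,u)\ge1-a\log(1/p)$. Letting $a\downarrow v/\log(p/q)$ proves (12).

(iii) Fix $u$, $\eta$ and $\eta'$ as in the lower bound above, and take $j$ with $3^{-j}\le\eta\eta'/4$. For almost all $\theta$ and every $j$, a set of indices $k$ of positive density has the following property: the ternary digits of $\theta$ in positions $k,\dots,k+j$ are $0,2,\dots,2$.

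For such a $k$, let $z$ be the right endpoint of the level-$k$ Cantor interval containing $\theta$. Then $0\le z-\theta\le3^{-k-j}$, and $(z,z+3^{-k})$ is $\rho$-null. Let $n=n(k)$ be the largest integer with $\eta'\epsilon_n\ge3^{-k-j}$. For large $k$, $\epsilon_n/\eta\le3^{-k}/2$. So the window has mass at most $2^{-k}$, all of it located at $x\le\eta'$. Also, $\rho_n[-\eta,\eta]\ge2^{-k-j}$.

The left side of (2) is therefore at most $2^j(\log n)^{2u\eta'}\rho_n[-\eta,\eta]$, and (2) holds for all large such $k$. Since $n(k+1)/n(k)\to9$, we get $\beta(\theta,u)=1$ for every $u>0$. Now apply (11). ∎

As $p$ ranges over $(1/2,1)$, the factor $1-\log p/\log q$ takes every value in $(0,1)$. The priors in (ii) are non-atomic and have full support. Thus, even for such priors, the ratio between $L$ and the bound in (1) can be any number strictly between $0$ and $1$.

## References

[1] Berti P., Crimaldi I., Pratelli L., Rigo P. (2009) Rate of convergence of predictive distributions for dependent data, *Bernoulli*, 15, 1351-1367.

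[2] Berti P., Pratelli L., Rigo P. (2018) Asymptotic predictive inference with exchangeable data, *Braz. J. Probab. Stat.*, 32, 815-833.

[3] Blackwell D., Dubins L.E. (1962) Merging of opinions with increasing information, *Ann. Math. Statist.*, 33, 882-886.

[4] Burke M.D., Csörgő M., Csörgő S., Révész P. (1979) Approximations of the empirical process when parameters are estimated, *Ann. Probab.*, 7, 790-810.

[5] Cifarelli D.M., Dolera E., Regazzini E. (2016) Frequentistic approximations to Bayesian prevision of exchangeable random elements, *Intern. J. Approximate Reasoning*, 78, 138-152.

[6] Dolera E., Regazzini E. (2019) Uniform rates of the Glivenko-Cantelli convergence and their use in approximating Bayesian inferences, *Bernoulli*, 25, 2982-3015.

[7] Doob J.L. (1949) Application of the theory of martingales, *Colloques Internationaux du CNRS*, 13, 23-27.

[8] Durbin J. (1973) Weak convergence of the sample distribution function when parameters are estimated, *Ann. Statist.*, 1, 279-290.

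[9] Fabius J. (1964) Asymptotic behavior of Bayes' estimates, *Ann. Math. Statist.*, 35, 846-856.

[10] Freedman D.A. (1963) On the asymptotic behavior of Bayes' estimates in the discrete case, *Ann. Math. Statist.*, 34, 1386-1403.

[11] Kuelbs J., Dudley R.M. (1980) Log log laws for empirical measures, *Ann. Probab.*, 8, 405-418.

[12] Philipp W. (1979) Almost sure invariance principles for sums of B-valued random variables, *Probability in Banach Spaces II*, Lect. Notes in Math. 709, Springer, 171-193.

[13] van der Vaart A., Wellner J.A. (1996) *Weak convergence and empirical processes*, Springer.

[14] Weber M. (1990) The law of the iterated logarithm on subsequences – characterizations, *Nagoya Math. J.*, 118, 65-97.

[15] Wu Y., Verdú S. (2011) MMSE dimension, *IEEE Trans. Inform. Theory*, 57, 4857-4879.
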